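# Collaborative Recommendation: Optimal Accuracy Rates with Model-Independent Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender under attack should remain both *accurate* and *stable*. We study the prediction of a bounded rating from $n$ independent genuine profiles drawn from an unknown distribution. For every countable family of prediction rules we construct a recommender whose expected mean squared error attains the optimal aggregation rate. An omniscient attacker who inserts or deletes $c$ profiles moves its predictions by only $O(c\ln^3 n/n)$, in expected mean square over the population. This bound does not depend on the family, on how well it fits, or on the number of attributes. The same construction stabilises an *arbitrary* recommender when attacks are charged by their description length. The price is a withheld fraction $\alpha$ of its data and $O(1/(\alpha n))$ extra error. For attacks above a constant cost, both stability bounds are optimal up to logarithmic factors. The recommenders are not computationally efficient in general.

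Categories and Subject Descriptors: H.3.3 [**Information Search and Retrieval**]: Information Filtering

General Terms: Reliability, Security, Theory

Additional Key Words and Phrases: Collaborative recommendation, profile injection, aggregation, stability

## 1. INTRODUCTION

A collaborative recommender predicts one user's ratings from those of others, so anyone who can open accounts can write to its training data. O'Mahony et al. [2004] distinguished two things that an operator may wish to protect from such an attacker. *Accuracy* concerns whether the predictions are still right, and *stability* whether they are still the same. They bounded the accuracy of nearest neighbours against attackers who falsify only the target rating, and they measured stability by experiment. They left three problems open: to handle attackers who falsify whole profiles, to give a rigorous theory of stability, and to design more robust algorithms.

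Accuracy gives only a weak form of stability. Two predictors that are near the truth are near each other, but this argument allows a single fake profile to rearrange all of the recommender's error, and that error grows with the complexity of the model. General methods for forcing stability dilute the data, and they lose accuracy in proportion. Can a recommender learn at the best possible rate while $c$ fake profiles remain worth only about $c$ of its $n$ users?

We show that it can, up to a logarithmic factor, when genuine profiles are independent and ratings are bounded. The guarantees hold in expectation over the genuine data. The attacker sees those data and the algorithm, and the recommender has no trusted data and no secret randomness.

- For any countable family of rules, the optimal aggregation rate is compatible with a mean square shift of $O(c\ln^3n/n)$, whatever the family (Theorem 2.3).
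- Any recommender at all has a stable counterpart that is almost as accurate as the original trained on most of the data. Here $c$ is the description length of the attack (Theorem 2.4).
- For binary ratings and a finite family with attainable error $\varepsilon$, an attack of relative size $\beta$ has power at most $\beta+\sqrt{\beta\varepsilon}$, up to logarithmic factors (Corollary 4.4).
- In the worst case, none of these bounds can be improved by more than logarithmic factors once the attack exceeds a constant cost (Theorem 4.5).

Section 2 formalises robustness and states the main theorems. Section 3 constructs the recommender and analyses its accuracy. Section 4 analyses its stability and describes attacks that show the analysis is nearly tight. Each of these two sections ends with related work. Section 5 discusses open issues.

## 2. ROBUSTNESS AND PROFILE INJECTION

Fix a target item. A *profile* is a pair $z=(x,y)$. Here $y\in Y\subseteq[-1,1]$ is the user's rating of the target, and $x\in X$ records everything else about the user, such as an incomplete list of other ratings. The sets $X$ and $Y$ are countable. A *database* is a finite multiset of profiles, and a *rule* is a function $X\to[-1,1]$. A *recommender* $F$ maps each database $S$ to a rule $F(S)$.

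The genuine database $S$ consists of $n$ independent draws from an unknown distribution $\mathcal D$. For a fresh draw $(x,y)$, write
$$\mathrm{mse}(f)=\mathbb E(f(x)-y)^2,\qquad \|f\|_2^2=\mathbb E f(x)^2,\qquad \|f\|_1=\mathbb E|f(x)|.$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

*Definition 2.1.* An *attack* turns $S$ into $S'$ by inserting and deleting profiles. Its *cost* is the sum of $\kappa(z)$ over these profiles, for a given function $\kappa\ge1$. *Unit cost* means $\kappa=1$. *Description cost* means $\kappa(z)=\ln(3/p(z))$ for a fixed, everywhere positive probability distribution $p$ on profiles.

Under description cost, with a suitable $p$, a profile containing $q$ ratings of $M$ items on a fixed finite scale costs $O(q\ln(2M))$.

*Definition 2.2.* The *mean square shift* and *mean absolute shift* of $F$ are
$$\mathrm{Shift}_2(c)=\mathbb E_S\sup_{S'}\|F(S')-F(S)\|_2^2,\qquad \mathrm{Shift}_1(c)=\mathbb E_S\sup_{S'}\|F(S')-F(S)\|_1,$$
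where the suprema are over attacks of cost at most $c$.

The supremum is inside the expectation, so the attacker is omniscient. By Markov's inequality, the expected fraction of users whose prediction can be moved by at least $a$ is at most $\mathrm{Shift}_2(c)/a^2$. This controls the population version of the *stability of prediction* of O'Mahony et al.

Accurate methods need not be stable, even with two rules. Let the rules be the constants $+1$ and $-1$, and let the ratings be fair coins. Exponential weights at a fixed temperature predicts $\tanh(\eta\sum_i y_i)$ for a constant $\eta$. With constant probability, $O(\sqrt n)$ fake profiles then reverse the prediction for every user.

**THEOREM 2.3 FAMILIES OF RULES.** *Let $H$ be a countable family of rules with a positive prior $\pi$. There is a recommender $F$ such that, for every $\mathcal D$, every $n$ and every $c\ge1$, under unit cost,*
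$$\mathbb E\,\mathrm{mse}(F(S))\le\inf_{h\in H}\left\{\mathrm{mse}(h)+\frac{150\ln(1/\pi(h))}{n+1}\right\},\qquad \mathrm{Shift}_2(c)\le \frac{C\,c\ln^3(2n)}{n}.$$

**THEOREM 2.4 ARBITRARY RECOMMENDERS.** *Let $R$ be any recommender, let $0<\alpha<1$, and fix a description cost. Let $B$ contain each profile of $S$ independently with probability $1-\alpha$. There is a recommender $F$ such that, for every $\mathcal D$, every $n$ and every $c\ge1$,*
$$\mathbb E\,\mathrm{mse}(F(S))\le\mathbb E\,\mathrm{mse}(R(B))+\frac{150}{\alpha(n+1)},\qquad \mathrm{Shift}_2(c)\le \frac{C\,c\ln^3(2n)}{\alpha n}.$$

In both theorems the leading constant in the accuracy bound is one, and $F$ is not told $\mathcal D$, $n$ or $c$. Accuracy after an attack follows from Minkowski's inequality:
$$\Big(\mathbb E\sup_{S'}\mathrm{mse}(F(S'))\Big)^{1/2}\le\big(\mathbb E\,\mathrm{mse}(F(S))\big)^{1/2}+\mathrm{Shift}_2(c)^{1/2}.$$
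This covers arbitrary falsification of both attributes and ratings.

## 3. ACCURACY ANALYSIS

### 3.1 The recommender

One construction serves both theorems. Its inputs are a number $\alpha\in(0,1]$, a countable indexed family $H$ of rules, and for each database $B$ positive weights $\pi_B$ on $H$. We require that
$$\sum_h\pi_B(h)\le1,\qquad |\ln\pi_{B+z}(h)-\ln\pi_B(h)|\le\kappa(z)\quad\text{for all }B,z,h.\tag{1}$$

For Theorem 2.3, take $\alpha=1$ and $\pi_B=\pi$. For Theorem 2.4, let $H$ consist of the rules $R(B')$, indexed by all databases $B'$, and put
$$\pi_B(B')=e^{-1}\prod_z\big(p(z)/3\big)^{|B(z)-B'(z)|},$$
where $B(z)$ is the multiplicity of $z$ in $B$. The total weight is at most $e^{-1}\prod_z(1+p(z))\le1$, so (1) holds. Note that $\pi_B(B)=e^{-1}$.

Fix $\sigma=1/10$. A *split* $\omega$ places each profile independently in a part $B$ with probability $1-\alpha$, or in one of the parts $A$, $T$, $V$ with probability $\alpha/3$ each. Part $A$ scores the rules:
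$$\rho(h)=\pi_B(h)\exp\Big(-\sigma^2\sum_{i\in A}(h(x_i)-2y_i)^2\Big).$$
Part $T$ supplies only a list of attribute vectors. For $w\in\mathbb R^T$ define
$$Z(w)=\sum_h\rho(h)\,e^{\sigma\sum_{i\in T}w_ih(x_i)},\qquad \nu_w(h)=\frac{\rho(h)\,e^{\sigma\sum_{i\in T}w_ih(x_i)}}{Z(w)}.$$
Think of $w$ as imaginary ratings by the users in $T$. With $\gamma$ the standard Gaussian measure, we draw them from the probability measure
$$\mu(dw)\ \propto\ Z(w)^{-2}\,\gamma(dw).$$
The negative exponent is the main idea. It favours imaginary ratings that *contradict* the leading rules, so a perturbation of the scores is met by an opposing movement of $w$. The factor 2 in the scores offsets the resulting shrinkage.

The *fitted value* at $i\in T$ is $g_i=\mathbb E_{w\sim\mu}\mathbb E_{h\sim\nu_w}h(x_i)$. To predict for a new user $x$, append $x$ to the list $T$ and let $G_\omega(x)$ be its fitted value. The recommender averages over all splits:
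$$F(S)=\mathbb E_\omega G_\omega .$$
Part $V$ is ignored by $G_\omega$, but it matters in the analysis.

We use $|\cdot|$ for the Euclidean norm and $\mathrm{KL}$ for relative entropy. We repeatedly use the Donsker–Varadhan formula $\ln\mathbb E_Pe^\varphi=\sup_Q\{\mathbb E_Q\varphi-\mathrm{KL}(Q\|P)\}$.

**LEMMA 3.1.** *We have $\mathbb E_\mu w_i=-2\sigma g_i$ and $\mathbb E_\mu|w_i|\le2$. For every probability measure $\mu'$ with finite mean,*
$$|\mathbb E_{\mu'}w-\mathbb E_\mu w|^2\le2\,\mathrm{KL}(\mu'\|\mu).\tag{2}$$
*Inequality (2) also holds with $\gamma$ in place of $\mu$.*

PROOF. We have $\partial_i\ln Z=\sigma\mathbb E_{\nu_w}h(x_i)\in[-\sigma,\sigma]$. Integration by parts gives
$$\mathbb E_\mu[w_i+2\partial_i\ln Z]=0,\qquad \mathbb E_\mu[w_i(w_i+2\partial_i\ln Z)]=1.$$
The first identity gives the mean. The second gives $\mathbb E_\mu w_i^2\le1+2\sigma\mathbb E_\mu|w_i|$, and hence $\mathbb E_\mu|w_i|\le2$.

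Since $\ln Z$ is convex, $L(v)=\ln\mathbb E_{\xi\sim\gamma}Z(v+\xi)^{-2}$ is concave. This is the theorem that marginals of log-concave functions are log-concave [Prékopa 1973]. Shifting the Gaussian gives
$$\ln\mathbb E_\mu e^{v\cdot w}=|v|^2/2+L(v)-L(0).$$
Hence $\nabla L(0)=\mathbb E_\mu w$, and by concavity $\ln\mathbb E_\mu e^{v\cdot w}\le|v|^2/2+v\cdot\mathbb E_\mu w$. Apply the Donsker–Varadhan formula with $v=\mathbb E_{\mu'}w-\mathbb E_\mu w$ to obtain (2). The case of $\gamma$ is that of constant $Z$. □

### 3.2 An oracle inequality

**THEOREM 3.2 ACCURACY.** *Suppose that for each database $B$ a rule $h_B\in H$ is given with $\pi_B(h_B)\ge e^{-d}$. Then*
$$\mathbb E\,\mathrm{mse}(F(S))\le\mathbb E\,\mathrm{mse}(h_B)+\frac{150\,d}{\alpha(n+1)}.$$

PROOF. Fix a database and a split. Write $h_0=h_B$ and $\tilde h=h-h_0$, and regard $h$, $g$ and $y$ as vectors in $\mathbb R^T$.

Since $\ln Z(w)\ge\ln\rho(h_0)+\sigma w\cdot h_0$, Lemma 3.1 gives
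$$\ln\mathbb E_\gamma Z^{-2}=-\mathrm{KL}(\mu\|\gamma)-2\mathbb E_\mu\ln Z\le-2\sigma^2|g|^2-2\ln\rho(h_0)+4\sigma^2h_0\cdot g.$$
Now let $\mu'$ be Gaussian with identity covariance and mean $v=\sigma(2h_0-4y)$. By (2),
$$\tfrac12|v+2\sigma g|^2\le\mathrm{KL}(\mu'\|\mu)=\tfrac12|v|^2+2\mathbb E_{\mu'}\ln Z+\ln\mathbb E_\gamma Z^{-2}.$$
Combining these two inequalities, we find
$$2\sigma^2|g|^2-4\sigma^2y\cdot g\le\mathbb E_{\mu'}\ln Z-\ln\rho(h_0).\tag{3}$$
Factor $e^{\sigma w\cdot h_0}$ out of $Z$ and apply Jensen's inequality:
$$\mathbb E_{\mu'}\ln Z\le2\sigma^2|h_0|^2-4\sigma^2y\cdot h_0+\ln\sum_h\rho(h)\,e^{\sigma v\cdot\tilde h+\sigma^2|\tilde h|^2/2}.\tag{4}$$
For every profile $i$, put
$$\ell_i(h)=\sigma^2\big[(h_0(x_i)-2y_i)^2-(h(x_i)-2y_i)^2\big].$$
Then $|\ell_i|\le6\sigma^2|\tilde h(x_i)|$, and $\sigma v_i\tilde h(x_i)=-\ell_i-\sigma^2\tilde h(x_i)^2$ for $i\in T$. So (3) and (4) give
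$$2\sigma^2\big(|g-y|^2-|h_0-y|^2\big)\le d+\ln\sum_h\pi_B(h)\exp\Big(\sum_{i\in A}\ell_i-\sum_{i\in T}(\ell_i+2t_i)\Big),\tag{5}$$
where $t_i=\sigma^2\tilde h(x_i)^2/4$.

Condition on the profiles and on which of them lie in $B$. Each remaining profile goes to $A$, $T$ or $V$ with probability $1/3$. For fixed $h$, it therefore contributes to the expected exponential the factor
$$\tfrac13\big(1+e^{\ell_i}+e^{-\ell_i-2t_i}\big)=\tfrac13\big(1+2e^{-t_i}\cosh(\ell_i+t_i)\big).$$
Since $|\tilde h|\le 2$ pointwise, $|\ell_i+t_i|\le6.5\,\sigma^2|\tilde h(x_i)|$. With $\sigma=1/10$ this gives $(\ell_i+t_i)^2/2\le t_i$, so each factor is at most one. By Jensen's inequality, the logarithm in (5) has expectation at most zero. Thus
$$\mathbb E\sum_{i\in T}\big[(g_i-y_i)^2-(h_B(x_i)-y_i)^2\big]\le50\,d.$$

Apply this to $n+1$ independent profiles. When $i\in T$, the value $g_i$ is exactly the prediction at $x_i$ made from the split of the other $n$ profiles. So the left side equals $(n+1)(\alpha/3)\,\mathbb E[\mathrm{mse}(G_\omega)-\mathrm{mse}(h_B)]$. Finally, $\mathrm{mse}(F(S))\le\mathbb E_\omega\mathrm{mse}(G_\omega)$ by convexity. □

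Taking $h_B=h$ proves the accuracy claim of Theorem 2.3. Taking $h_B=R(B)$ and $d=1$ proves that of Theorem 2.4.

### 3.3 Related work

For a finite family, the excess error $\ln|H|/n$ is optimal in general [Tsybakov 2003]. It is attained by $Q$-aggregation [Dai et al. 2012; Lecué and Rigollet 2014], and in expectation by exponential weights [Høgsgaard et al. 2026]. What is new here is attaining it together with stability.

Several ingredients have precedents.

- Our recommender is a smoothed relative of $Q$-aggregation. Averaging $Z^{-2}$ against a Gaussian softens the quadratic penalty, much as in the local entropy of Chaudhari et al. [2017].
- Appending the test point is a device of Forster and Warmuth [2002].
- Random perturbations at sample points appear in smoothed online learning [Block et al. 2022; Haghtalab et al. 2022; Voitovych et al. 2026]. Those perturbations are not reweighted as ours are.
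- Weights that decay with edit distance are familiar from differential privacy [Asi and Duchi 2020].

## 4. STABILITY ANALYSIS

We first show that an attack barely moves the fitted values of users in the database. We then transfer this to the population. The transfer is the delicate step, since an omniscient attacker might alter predictions only for users whom the recommender has never seen.

### 4.1 Stability on the database

We may assume that $c$ is an integer. Fix a split of $S$ and an attack of cost at most $c$, and assign the inserted profiles to parts in any way. Primes denote the resulting attacked objects. By (1), and because $9\sigma^2<1$, we have $|\ln\rho'(h)-\ln\rho(h)|\le c$ for all $h$. The list $T'$ differs from $T$ in at most $c$ entries.

To put $\mu$ and $\mu'$ on one space, index the coordinates of $w$ by $T$ together with $c$ spare slots. Inserted points occupy spare slots. An empty slot contributes nothing to the partition function, so its coordinate is an independent Gaussian and affects no fitted value. With this convention, $\mu$ and $\nu_w$ do not depend on the attack.

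**LEMMA 4.1.** *We have*
$$\mathrm{KL}(\mu'\|\mu)\le8c,\qquad\mathbb E_{w\sim\mu'}\mathrm{KL}(\nu'_w\|\nu_w)\le4c,\qquad\sum_{i\in T\cap T'}(g'_i-g_i)^2\le400c.$$

PROOF. Let $J$ be the set of slots emptied or filled by the attack, and put $\Lambda(w)=c+\sigma\sum_{j\in J}|w_j|$. The logarithm of each term of $Z(w)$ changes by at most $\Lambda(w)$. Hence $|\ln Z'-\ln Z|\le\Lambda$ and $|\ln(\nu'_w/\nu_w)|\le2\Lambda$.

By Lemma 3.1, $\Lambda$ has mean at most $2c$ under both $\mu$ and $\mu'$. This proves the second claim. The first follows from
$$\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\mu\|\mu')=2(\mathbb E_\mu-\mathbb E_{\mu'})[\ln Z'-\ln Z]\le8c.$$
Lemma 3.1 then gives $4\sigma^2\sum_{i\in T\cap T'}(g_i'-g_i)^2\le16c$, which is the third. □

### 4.2 Stability on the population

Let $\mathcal G_\omega$ be the set of all predictors that can be obtained from the parts $B$, $A$, $T$ by edits of total cost at most $c$. This set is countable, contains $G_\omega$, and does not depend on the profiles in $V$. Although $H$ may be enormous, $\mathcal G_\omega$ is small in the following sense.

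**LEMMA 4.2.** *For all $x_1,\dots,x_m\in X$, and independent uniform signs $\tau_1,\dots,\tau_m$,*
$$\mathbb E_\tau\sup_{G'\in\mathcal G_\omega}\Big|\sum_k\tau_kG'(x_k)\Big|\le C\sqrt{cm}.$$

The proof is in Appendix A. We combine the lemma with Theorem 1 of Srebro et al. [2010], specialised to squared loss, which gives the following. Let $\mathcal G$ be a class of rules and $G$ a fixed rule, and put
$$\mathcal R_m=\sup_{x_1,\dots,x_m}\mathbb E_\tau\sup_{G'\in\mathcal G}\Big|\frac1m\sum_k\tau_kG'(x_k)\Big|.$$
Then, with probability at least $1-\delta$ over $m$ independent points, every $G'\in\mathcal G$ satisfies
$$\|G'-G\|_2^2\le\frac2m\sum_k(G'-G)(x_k)^2+C\Big(\mathcal R_m^2\ln^3(2m)+\frac{\ln(1/\delta)}m\Big).\tag{6}$$

**THEOREM 4.3 STABILITY.** *For any $H$ and any weights satisfying (1), $\mathrm{Shift}_2(c)\le Cc\ln^3(2n)/(\alpha n)$.*

PROOF. For a split of $S$, let $V$ denote the genuine profiles in the last part. If $|V|\ge\alpha n/6$, define
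$$Q_\omega=\sup_{G'\in\mathcal G_\omega}\Big\{\|G'-G_\omega\|_2^2-\frac2{|V|}\sum_{i\in V}(G'-G_\omega)(x_i)^2\Big\}\ \ge0,$$
and otherwise put $Q_\omega=4$. This quantity does not depend on any attack.

Given the split and the profiles outside $V$, the profiles in $V$ are independent draws from $\mathcal D$. Also $\Pr[|V|<\alpha n/6]\le e^{-\alpha n/24}\le24/(\alpha n)$. Lemma 4.2 and (6), integrated over $\delta$, therefore give
$$\mathbb E_{S,\omega}Q_\omega\le Cc\ln^3(2n)/(\alpha n).\tag{7}$$

Now fix $S$ and an attack $S'$. Split the genuine and inserted profiles together, so that profiles common to $S$ and $S'$ receive the same part in both. By convexity,
$$\|F(S')-F(S)\|_2^2\le\mathbb E_\omega\|G'_\omega-G_\omega\|_2^2\le\mathbb E_\omega Q_\omega+\frac{12}{\alpha n}\,\mathbb E_\omega\sum_{i\in V}(G'_\omega-G_\omega)(x_i)^2.\tag{8}$$
Deleted profiles contribute at most $4c$ to the last sum. Consider a genuine profile $i$ that is not deleted. Moving $i$ from $V$ to $T$ preserves the probability of the split and appends $x_i$ to both lists. Hence
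$$\mathbb E_\omega\big[\mathbf 1_{i\in V}(G'_\omega-G_\omega)(x_i)^2\big]=\mathbb E_\omega\big[\mathbf 1_{i\in T}(g'_i-g_i)^2\big].$$
By Lemma 4.1, these terms total at most $400c$.

So (8) is at most $\mathbb E_\omega Q_\omega+Cc/(\alpha n)$, for every attack at once. Take the supremum over attacks, average over $S$, and use (7). □

This completes the proofs of Theorems 2.3 and 2.4.

### 4.3 Power of attack

The *power of attack* of O'Mahony et al. is the average movement of predictions towards the attacker's target, over a chosen segment of users. For a segment of mass $s$ it is at most $\|F(S')-F(S)\|_1/s$, so we now bound $\mathrm{Shift}_1$.

Let $Y=\{-1,1\}$ and put $\mathrm{err}(f)=\mathbb E|f(x)-y|/2$. This is the probability of a mistake when the item is recommended with probability $(1+f(x))/2$.

**COROLLARY 4.4 POWER OF ATTACK.** *Let $H$ be a finite family of $\pm1$-valued rules, and use unit cost. Put*
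$$\varepsilon=\min_{h\in H}\mathrm{err}(h)+\frac{\ln|H|}n,\qquad\beta=\frac{c\ln^3(2n)}n .$$
*There is a recommender $F^\circ$ such that, for every $\mathcal D$, every $n$ and every $c\ge1$,*
$$\mathbb E\sup_{S'}\mathrm{err}(F^\circ(S'))\le C(\varepsilon+\beta),\qquad\mathrm{Shift}_1(c)\le C\big(\beta+\sqrt{\beta\varepsilon}\big).$$

PROOF. Take $F$ from Theorem 2.3 with the uniform prior. Since $\mathrm{mse}(h)=4\,\mathrm{err}(h)$ on $H$, we have $\mathbb E\,\mathrm{mse}(F(S))\le C\varepsilon$. Let $F^\circ$ be $2F$ clipped to $[-1,1]$.

Pointwise, $|F^\circ-y|\le(F-y)^2$, which gives the first claim. For the second, let $u=F(S')-F(S)$. The two clipped predictions both equal $y$ unless $|F(S)-y|+|u|>1/2$. So, pointwise,
$$|F^\circ(S')-F^\circ(S)|\le4|u|\big(|F(S)-y|+|u|\big).$$
Apply the Cauchy–Schwarz inequality, first over users and then over $S$. □

### 4.4 Attack strategies

Three attacks show that these bounds are nearly the best possible. The first contests a small niche of users. The second forges a profile that carries a great deal of information. The third inserts wrong ratings close to the boundary between liking and disliking.

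**THEOREM 4.5 LOWER BOUNDS.**

*(a) There is a family $H$ of two rules with the following property, for $1\le c\le n$. Suppose that $\mathbb E\,\mathrm{mse}(F(S))\le a/n$ whenever the ratings follow a rule in $H$. Then, for some such distribution and under unit cost,*
$$2\,\mathrm{Shift}_1(c)\ge\mathrm{Shift}_2(c)\ge(c/11-a)/n .$$

*(b) Let $n\ge12$, $1\le b\le n$ and $\alpha=1/2$. There are a profile space, a description cost with $\kappa=\Theta(b)$, and a recommender $R$ with the following property. Suppose that $\mathbb E\,\mathrm{mse}(F(S))\le\mathbb E\,\mathrm{mse}(R(B))+a/n$ for all $\mathcal D$. Then, for some $\mathcal D$, attacks of at most 48 edits achieve a mean square shift of at least $(b/20-a)/n$.*

*(c) Let $n$ be sufficiently large and let $d$ be an integer with $\ln n\le d\le n$. There are a distribution on a finite $X$ and a family $H$ of $\pm1$-valued rules, with $\ln|H|\le Cd\ln n$, that have the following property. Suppose that $\mathbb E\,\mathrm{err}(F(S))\le1/10$ for every rule in $H$ and every sample size in $[n/2,n]$. Then, for each integer $1\le c\le n/2$, some such rule and sample size give, under unit cost,*
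$$\mathrm{Shift}_1(c)\ge\frac{\sqrt{cd}}{Cn\ln n}.$$

*The attacks in (a) and (c) use only insertions.*

The proof is in Appendix B. Part (a) matches Theorem 2.3 up to logarithmic factors once $c$ exceeds a constant. Part (b) does the same for Theorem 2.4, and shows that description cost cannot be replaced by unit cost there. Parts (a) and (c) match the two terms of Corollary 4.4.

### 4.5 Related work

Van Roy and Yan [2010] bound the distortion of linear collaborative filters averaged over many items, and note that this gives no guarantee for a single attacked item. Resnick and Sami [2007] limit influence through reputations earned over time. Wang and Xu [2012] analyse matrix factorisation under particular attack models. Jia et al. [2023] certify top-$N$ recommendations by subsampling users.

In learning theory, uniform stability [Bousquet and Elisseeff 2002] protects every individual prediction, but it is expensive. For VC dimension $d$, error $\varepsilon$ with pointwise shift $\eta$ per example requires $n=\Omega(d/(\varepsilon\eta))$, and this is nearly attainable [Dwork and Feldman 2018; Dagan and Feldman 2020]. At the optimal error, the pointwise shift is therefore of constant order. Hanneke et al. [2022] find a similar factor of $d$ in the cost of attacks aimed at one test point. Theorem 2.3 shows that this dependence on the model disappears in mean square over the population.

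Bagging makes any algorithm stable under the deletion of a *random* example [Soloff et al. 2024; see also Barber and Samworth 2026], which is a much weaker perturbation than ours. Chakraborty et al. [2026] study accuracy–stability trade-offs in estimation.

Closest to our definition is the *empirical sensitivity* of Iverson et al. [2026]. For a Gaussian mean in $d$ dimensions they show that it is $(c+\sqrt{cd})/n$, up to logarithmic factors, which has the same form as Corollary 4.4. Their result concerns one parametric problem in a known norm. Ours concerns arbitrary countable families, in a norm that must itself be learned from the attacked data. The proof of Theorem 4.5(c) follows the spirit of classical lower bounds on gross-error sensitivity [Hampel et al. 1986].

## 5. DISCUSSION

We have shown that stability in mean square need not depend on the complexity of the model, and need not cost more than a constant factor in the aggregation rate. Up to logarithmic factors, an attacker who writes $c$ profiles can substantially change the predictions for only a fraction $c/n$ of the population. If attacks are charged by their length, a similar guarantee can be added to any recommender, including the nearest-neighbour methods studied by O'Mahony et al.

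The guarantees have limits. They assume independent genuine profiles and hold in expectation. They concern the population rather than a chosen individual. They also concern real-valued predictions or recommendation probabilities, not deterministic yes/no decisions.

Three issues remain open. First, the measure $\mu$ is log-concave, but evaluating its density takes a sum over $H$, so the method is impractical for large families and for Theorem 2.4. Second, we do not know the correct power of the logarithm. Third, Theorem 2.3 needs a prior fixed in advance. We do not know whether unit-cost stability is attainable for every infinite class of finite VC dimension.

## A. PROOF OF LEMMA 4.2

We use the contraction inequality with an offset [Meir and Zhang 2003]. If $\psi$ is $L$-Lipschitz on an interval containing the values of the functions $a_k$, then for any function $b$,
$$\mathbb E_\tau\sup_\theta\Big\{b(\theta)+\sum_k\tau_k\psi(a_k(\theta))\Big\}\le\mathbb E_\tau\sup_\theta\Big\{b(\theta)+L\sum_k\tau_ka_k(\theta)\Big\}.\tag{9}$$

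We first express the prediction at a new point in terms of $\mu'$ and $\nu_w'$. Appending $x$, with coordinate $s$, multiplies $Z'(w)$ by
$$q'_w(x,s)=\mathbb E_{h\sim\nu'_w}e^{\sigma sh(x)}.$$
By Lemma 3.1,
$$G'(x)=-\frac{U_1(x)}{2\sigma U_0(x)},\qquad U_j(x)=\mathbb E_{s\sim N(0,1)}\big[s^j\,\mathbb E_{w\sim\mu'}\,q'_w(x,s)^{-2}\big].\tag{10}$$

Fix $s$ and put $r=e^{\sigma|s|}$ and $u_k(h)=e^{\sigma sh(x_k)}\in[1/r,r]$. On this interval, $\psi(q)=q^{-2}$ is bounded by $r^2$ and is $2r^3$-Lipschitz. For $\lambda>0$, define
$$M_w(\tau)=\sup_\nu\Big\{\lambda\sum_k\tau_k\psi(\mathbb E_\nu u_k)-\mathrm{KL}(\nu\|\nu_w)\Big\}.$$
By (9), the Donsker–Varadhan formula and Jensen's inequality,
$$\mathbb E_\tau M_w\le\mathbb E_\tau\ln\mathbb E_{\nu_w}\exp\Big(2\lambda r^3\sum_k\tau_ku_k\Big)\le2m\lambda^2r^8.$$
Changing one sign changes $M_w$ by at most $2\lambda r^2$. The exponential form of the bounded differences inequality therefore gives
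$$\ln\mathbb E_\tau e^{M_w}\le2m\lambda^2r^8+m\lambda^2r^4/2\le3m\lambda^2r^8.$$

For every attack, Lemma 4.1 and a second use of the Donsker–Varadhan formula give
$$\lambda\sum_k\tau_k\,\mathbb E_{\mu'}q'_w(x_k,s)^{-2}\le\mathbb E_{\mu'}M_w+4c\le\ln\mathbb E_\mu e^{M_w}+12c.$$
The right side does not depend on the attack, and its expectation over $\tau$ is at most $3m\lambda^2r^8+12c$. Choosing $\lambda=2r^{-4}\sqrt{c/m}$, we obtain
$$\mathbb E_\tau\sup\sum_k\tau_k\,\mathbb E_{\mu'}q'_w(x_k,s)^{-2}\le12e^{4\sigma|s|}\sqrt{cm},$$
where the supremum is over attacks. Now integrate over $s$, using the symmetry of $\tau$ to absorb the sign of $s$. This yields $\mathbb E_\tau\sup\sum_k\tau_kU_j(x_k)\le C\sqrt{cm}$ for $j=0,1$.

We have $1/2\le U_0\le2$, and $|U_1|\le1$ because $|G'|\le1$. The identity
$$4\,U_1/U_0=(U_1+1/U_0)^2-(U_1-1/U_0)^2$$
expresses the quotient in (10) through sums and Lipschitz maps on bounded intervals. So (9) gives $\mathbb E_\tau\sup\sum_k\tau_kG'(x_k)\le C\sqrt{cm}$.

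Finally, since $G_\omega\in\mathcal G_\omega$, inserting absolute values at most doubles this bound and adds $\mathbb E_\tau|\sum_k\tau_kG_\omega(x_k)|\le\sqrt m$. □

## B. PROOF OF THEOREM 4.5

**Part (a).** Let $X=\{0,1\}$, with $h_\pm(0)=1$ and $h_\pm(1)=\pm1$. Give the point $1$ mass $c/(4n)$. Let $S_+$ and $S_-$ be samples with the same attributes, rated by $h_+$ and $h_-$ respectively.

With probability at least $3/4$, the point $1$ occurs $K\le c$ times. Inserting $K$ contrary ratings of that point then turns both samples into the same database $S'$. At the point $1$, the four successive differences in the sequence
$$1,\quad F(S_+),\quad F(S'),\quad F(S_-),\quad -1$$
sum to $2$, so their squares sum to at least $1$. Multiplying by $c/(4n)$ and taking expectations gives
$$\frac{3c}{16n}\le\frac{2a}n+2\max_\pm\mathrm{Shift}_2(c).$$
Also $\mathrm{Shift}_2\le2\,\mathrm{Shift}_1$, since predictions lie in $[-1,1]$.

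**Part (b).** Let $X=\{0\}\cup\{1,\dots,b\}\cup\{-1,1\}^b$ and $Y=\{-1,1\}$, and let $p$ be uniform. For $t\in\{-1,1\}^b$, let $\mathcal D_t^0$ give mass $1/(2n)$ to each profile $(j,t_j)$ with $1\le j\le b$, and the remaining mass to $(0,1)$. Let $\mathcal D_t^1$ be obtained by moving mass $6/n$ from $(0,1)$ to the *key* profile $(t,1)$.

If its database contains a key $t$, the recommender $R$ predicts $t_j$ at each $j$, using any fixed choice among several keys. Otherwise it predicts $0$ at each $j$. Elsewhere it predicts $1$. Under $\mathcal D_t^1$ we have $\mathbb E\,\mathrm{mse}(R(B))\le e^{-3}b/(2n)$.

Draw $t$ uniformly. Couple samples $S^0$ and $S^1$ from the two distributions so that $S^1$ replaces some copies of $(0,1)$ by keys. By Chebyshev's inequality, there are more than 24 replacements with probability below $1/50$.

Each $j$ is absent from $S^0$ with probability at least $1/2$, so $\mathbb E(F(S^0)(j)-t_j)^2\ge1/2$. On the other hand,
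$$(F(S^0)(j)-t_j)^2\le2(F(S^1)(j)-t_j)^2+2(F(S^1)(j)-F(S^0)(j))^2.$$
Let $\Gamma$ be the largest mean square shift, over all $t$, that 48 edits achieve under $\mathcal D^0_t$. Summing over $j$ with weights $1/(2n)$ gives
$$\frac b{4n}\le\frac{e^{-3}b+2a}n+2\Gamma+\frac{4b}{50n}.$$
Hence $\Gamma\ge(b/20-a)/n$.

**Part (c).** Let $x\sim N(0,I_d)$ and $h_\theta(x)=\mathrm{sign}\langle\theta,x\rangle$ for unit vectors $\theta$. Let $H$ come from a net of the sphere with angular mesh $n^{-4}$, so that $\ln|H|\le Cd\ln n$. Take $X$ to be the finite set of patterns $(h(x))_{h\in H}$. A recommender on $X$ is also a recommender on $\mathbb R^d$.

Let $\Gamma$ be $n^{-2}$ plus the largest mean absolute shift achievable by $c$ insertions, over rules in $H$ and sample sizes in $[n/2,n]$. It suffices to prove the bound for $\Gamma$, and we may assume $\Gamma\le1/50$.

The samples rated by any $h_\theta$ and by its nearest net rule coincide with probability at least $1-n^{-3}$. So for *every* $\theta$ the shift is at most $\Gamma$, and the expected error is at most $1/10+o(1)$.

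*The attack.* Put $\lambda=(c/e)\,n^{-2/c}$ and $\eta=\lambda/n$. With $\zeta\sim N(0,1)$, choose $s>0$ so that $\mathbb Ee^{-|\zeta|/s}=\eta/(1-\eta)$. The left side is at most $s$, so $s\ge\eta$. Let $P_\theta$ be the distribution on profiles with density
$$(1-\eta)\min\{1,e^{y\langle\theta,x\rangle/s}\}$$
with respect to the Gaussian measure times counting measure on $\{-1,1\}$. A draw from $P_\theta$ is genuine with probability $1-\eta$, and is otherwise a fake with the wrong rating.

Draw $\theta$ uniformly and $S'\sim P_\theta^n$. Let $S$ be the genuine part of $S'$, and let $K\sim\mathrm{Bin}(n,\eta)$ be the number of fakes. Given $\theta$ and $K$, the database $S$ is an ordinary genuine sample of size $n-K$, independent of the fakes. Since $(e\lambda/c)^c=n^{-2}$,
$$\Pr[K>c]\le n^{-2},\qquad\mathbb E[K\mathbf 1_{K>c}]\le\lambda n^{-2}.\tag{11}$$

*Accuracy survives the attack.* For a fresh $x$, put $y=h_\theta(x)$, $f=F(S')(x)$ and $f_0=F(S)(x)$. For large $n$, the bounds above give $\mathbb E|f-y|\le0.24$, and so $\mathbb E(f-y)^2\le0.48$. Therefore
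$$\mathbb E[f\langle\theta,x\rangle]\ge\sqrt{2/\pi}-\sqrt{0.48}\ge1/10.\tag{12}$$

*So the predictions must respond to the fakes.* Fix $x$ and let $\varphi(\theta)=\mathbb E_{S'\sim P_\theta^n}F(S')(x)$. This function is Lipschitz on the sphere. Differentiating the density shows that its spherical gradient is almost everywhere $s^{-1}\mathbb E[fW]$, where
$$W=\sum_{\text{fake }i}y_i\,\Pi_\theta x_i$$
and $\Pi_\theta$ is the projection onto $\theta^\perp$. Given $\theta$, $K$, $S$ and $x$, the vector $W$ has law $N(0,K\Pi_\theta)$. In particular, $\mathbb E[f_0\langle W,x\rangle]=0$.

The function $\theta\mapsto\langle\theta,x\rangle$ is an eigenfunction of the negative spherical Laplacian, with eigenvalue $d-1$. Integrating by parts on the sphere and using (12),
$$\frac{d-1}{10}\le\frac1s\,\mathbb E[(f-f_0)\langle W,x\rangle]\le\frac n\lambda\,\mathbb E\big[|f-f_0|\,|\langle W,x\rangle|\big].\tag{13}$$

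Condition on $K=k$. Then $\langle W,x\rangle$ is distributed as $\sqrt k\,|\xi|\,\zeta$, with $\xi\sim N(0,I_{d-1})$ independent of $\zeta$. Since $\ln n\le d$, its norm in $L^{\ln n}$ is at most $C\sqrt{kd\ln n}$.

For $k\le c$ we have $\mathbb E|f-f_0|\le\Gamma$ and $|f-f_0|\le2$. Hölder's inequality and $\Gamma\ge n^{-2}$ then bound the conditional expectation in (13) by
$$C\,\Gamma^{1-1/\ln n}\sqrt{kd\ln n}\le C\,\Gamma\sqrt{kd\ln n}.$$
For $k>c$ it is at most $2k\sqrt d$.

Now use $\mathbb E\sqrt K\le\min\{\lambda,\sqrt\lambda\}$ and (11). Inequality (13) becomes
$$\frac{d-1}{10}\le Cn\,\Gamma\sqrt{\frac{d\ln n}{\max\{1,\lambda\}}}+\frac{2\sqrt d}n .$$
The last term is negligible for large $n$. If $c\ge\ln n$ then $\lambda\ge ce^{-3}$, so in all cases $\max\{1,\lambda\}\ge c/(e^3\ln n)$. Hence $\Gamma\ge\sqrt{cd}/(Cn\ln n)$. □
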